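# The Exact Price of an Unknown Covariance in the Simultaneous Estimation of Sampled Noisy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ curves with $m$ square integrable derivatives, observed with Gaussian noise at $p$ design points. If their covariance were known, they would be estimated by the best linear smoother. We determine, with its exact constant, the minimax excess risk caused by not knowing the covariance. Its order is $n^{-r}p^{-r^2}$, where $r=2m/(2m+1)$. Nothing is assumed about the dimension of the space spanned by the curves, the eigenvalues, the distribution of the curves or their independence. The constant is attained by an explicit estimate with no tuning parameter. Smoothed principal components analysis, with shrinkage of the components, attains the optimal rate. Without the roughness penalty a power of the sample size is lost, for any fixed choice of knots and any weighting of the components.

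**Key words:** functional principal components analysis, roughness penalty, best linear prediction, empirical Bayes, exact minimax constant, Stein's identity.

## 1 Introduction

The purpose of this article is to find how accurately a collection of sampled noisy curves can be recovered when the curves are estimated together, and what the smoothing of principal components contributes to this accuracy.

Besse *et al.* (1997) estimate such curves under a rank constraint and a roughness penalty. The solution is a principal components analysis (PCA) with the same eigenelements as that of Silverman (1996). Cardot (2000) proved the convergence of its mean and eigenfunctions when the curves lie in a space of fixed finite dimension. His bounds show that a small enough penalty does no harm. That the penalty is useful, in particular for estimating a new curve, was supported by simulations and by formal expansions in the manner of Pezzulli & Silverman (1993). Three questions remain. What happens without finite dimension? How large is the benefit of the penalty? Could another method do better?

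The minimax theory developed since then mostly concerns the covariance and its eigenelements: see Hall *et al.* (2006), Amini & Wainwright (2012), Koltchinskii *et al.* (2015), Bourarach *et al.* (2026) and, for diverging indices, Yan & Yao (2026). For the curves themselves, Kneip (1994) and Hörmann & Jammoul (2020) give upper bounds under a factor structure. The usual practice is to imitate the best linear predictor by plugging in estimated components (Yao *et al.* 2005). To our knowledge, the smallest possible loss relative to that predictor has not been determined.

The closest results come from shrinkage theory. The estimate of Efron & Morris (1972) imitates the best linear rule in a fixed dimension. Matsuda (2024) applies it by blocks to extend the theorem of Pinsker (1980) to a fixed number of curves. Gavish & Donoho (2017) find the optimal shrinkage of singular values for a fixed rank, without smoothness.

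We prove that the minimax excess risk over the best linear smoother is asymptotic to

$$C_m\,L^{2(1-r^2)}\Big(\frac{\sigma^2}{p}\Big)^{r^2}n^{-r},\qquad r=\frac{2m}{2m+1}, \tag{1}$$

where $L^2$ bounds the average roughness, $\sigma^2$ is the noise variance and $C_m$ is explicit. This holds when $p^{1-r}\ll n\ll p^{2m+1-r}$. For the usual penalty $m=2$, the range is $p^{1/5}\ll n\ll p^{21/5}$. In the same range the penalty improves the *rate*. Smoothed PCA, with its rank constraint replaced by Efron–Morris weights, is rate optimal, whereas unpenalized PCA in a fixed spline space is not. This has no counterpart for a single curve, where regression splines and smoothing splines have the same rate.

Section 2 presents the model and the estimates. Section 3 gives the exact minimax result, and section 4 the results on the effect of smoothing. The proofs are gathered in section 5.

## 2 Model and estimation

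### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The first $j$ columns of a matrix $Y$ form $Y_{[j]}$. The leading $j\times j$ block of a square matrix $\Gamma$ is $\Gamma_j$. Eigenvalues are listed in decreasing order, except those of the penalty.

The integer $m\ge1$ and the numbers $L,\sigma>0$ are fixed. The letters $c,C$ denote positive constants that do not depend on $n$, $p$ or the curves.

### 2.2 Model

We observe

$$X_i(l/p)+\sigma\xi_{il},\qquad i=1,\dots,n,\quad l=1,\dots,p,$$

where $\sigma$ is known and the $\xi_{il}$ are independent $N(0,1)$ variables, independent of the curves. Let $\mathcal P$ be the set of all joint laws of $(X_1,\dots,X_n)$ such that

$$\frac1n\sum_{i=1}^n\mathbb E\int_0^1X_i^{(m)}(t)^2\,dt\le L^2 .$$

It includes deterministic curves and dependent curves. Let $\mathcal G\subset\mathcal P$ consist of the laws under which the curves are i.i.d., centered and Gaussian. All results also hold if the curves are required to be periodic.

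We use the criterion of Cardot (2000, equation (43)), so that the risk of an estimate is

$$\frac1{np}\sum_{i,l}\mathbb E\big(\widehat X_{il}-X_i(l/p)\big)^2 .$$

A *linear smoother* applies the same deterministic $p\times p$ matrix to the data of each curve. The *excess risk* $\Delta(\widehat X,P)$ is the risk of $\widehat X$ under $P$, minus the smallest risk of a linear smoother under $P$. Set

$$\Delta^*(\mathcal P)=\inf_{\widehat X}\sup_{P\in\mathcal P}\Delta(\widehat X,P),$$

where the infimum is over all estimates, and define $\Delta^*(\mathcal G)$ in the same way.

**Diagonal form.** The smallest value of $\int (x^{(m)})^2$ among functions interpolating a vector of $\mathbb R^p$ is a quadratic form in that vector. Diagonalize it for the inner product $p^{-1}\sum_l u_lv_l$, with eigenvalues $a_1^2\le\dots\le a_p^2$, and put $A=\operatorname{diag}(a_j^2)$. Then

$$c\,(j-m-1)_+^m\le a_j\le Cj^m,\qquad \frac{a_j}{(\pi j)^m}\to1\quad\text{if } j\to\infty,\ j/p\to0. \tag{2}$$

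Indeed, in the periodic case the basis is the discrete Fourier basis, $a_1=0$, and $a_j^{-2}=\sum_{l\in\mathbb Z}\{2\pi(\lfloor j/2\rfloor+lp)\}^{-2m}$ for $j\ge2$. The nonperiodic form is smaller, and agrees with the periodic one on a subspace of codimension at most $m$. Its eigenvalues therefore interlace with the periodic ones, with a shift of at most $m$.

Express the data in this basis and divide by $\sigma/\sqrt p$. The model becomes

$$Y=Z+\Xi,\qquad \Gamma=\mathbb E\,Z^\top Z/n,\qquad \operatorname{tr}(A\Gamma)\le Q:=L^2p/\sigma^2, \tag{3}$$

where $\Xi$ is an $n\times p$ standard Gaussian matrix. Rows correspond to curves and columns to frequencies. The risk equals $\sigma^2/p$ times the *normalized risk* $n^{-1}\mathbb E\|\widehat Z-Z\|_F^2$.

Put $\Sigma=I+\Gamma$. The best linear smoother is $YW$, with $W=\Gamma\Sigma^{-1}$. Its normalized risk is

$$R_0(\Gamma)=\operatorname{tr}W=\operatorname{tr}(I-\Sigma^{-1}).$$

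The function $R_0$ is concave, being an infimum of affine functions. Moreover

$$0\le R_0(\Gamma_j)-R_0(\Gamma_{j-1})\le\Gamma_{jj}. \tag{4}$$

The first inequality follows from interlacing, and the second from estimating column $j$ by zero. In $\mathcal G$ we have $YW=\mathbb E(Z\mid Y)$, so the normalized excess risk is then

$$n^{-1}\mathbb E\|\widehat Z-YW\|_F^2 . \tag{5}$$

### 2.3 Construction of the estimates

**Smoothed PCA.** Let $\widehat\Sigma=Y^\top Y/n$, $H=(I+\rho A)^{-1}$ and $M=H^{1/2}\widehat\Sigma H^{1/2}$. Define

$$\widehat Z_\rho=YH^{1/2}\varphi(M)H^{1/2},\qquad \varphi(\mu)=(1-1/\mu)_+ . \tag{6}$$

If $\varphi(M)$ is replaced by the projection onto the first $q$ eigenvectors of $M$, this is the estimate studied by Cardot (2000), written without centering, with a knot at each design point and in the metric of the design. With the weights $\varphi$, no dimension has to be chosen.

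**Successive regressions.** To reach the exact constant, we regress each frequency on the principal components of the lower ones. Put

$$s_T(x)=(1-T/|x|^2)_+\,x,\quad \ell=\lceil\log^3n\rceil,\quad \eta_n=(\log n)^{-1/2},\quad n'=n+\sqrt{n\ell},\quad J=\min(p,\lfloor n/4\rfloor).$$

Start from the empty matrix $\widehat Z^{(0)}$. For $j=1,\dots,J$, let $y$ be column $j$ of $Y$ and proceed as follows.

1. Compute the singular value decomposition $Y_{[j-1]}=\sum_{i<j}\sqrt{n\mu_i}\,u_iv_i^\top$. Set
$$x_i=u_i^\top y,\qquad y^\perp=y-\sum_i x_iu_i,\qquad \chi=|y^\perp|^2,\qquad g=\min(1,n'/\chi).$$
2. Split $\{1,\dots,j-1\}$ into blocks $B$ of consecutive indices with $\ell\le|B|<2\ell$, and set $\hat x_B=s_{(1+\eta_n)|B|}(x_B)$. If $j-1<\ell$, set $\hat x=x$.
3. Correct the old columns and append a new one:
$$\widehat Z^{(j)}=\Big[\ \widehat Z^{(j-1)}+g\,y^\perp\sum_i\frac{\hat x_i}{\sqrt{n\mu_i}}\,v_i^\top\ ,\ \ \sum_i\hat x_iu_i+(1-g)y^\perp\ \Big].$$

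The estimate $\widehat Z^*$ is $\widehat Z^{(J)}$, completed by columns of zeros. We write $\widehat X_\rho$ and $\widehat X^*$ for the two estimates on the original scale.

The description of an inverse covariance by successive regressions is classical (Pourahmadi 1999). Step 2 is the penalized block Stein rule (Cai 1999, Cavalier & Tsybakov 2001).

## 3 Exact asymptotics of the excess risk

For $\tau\ge0$, put $w=\tau/(1+\tau)$ and

$$f(\tau)=(2-w)\{w(2-w)\}^{1/(2m)} .$$

Define

$$I_m=\int_0^{1/m}f'(\tau)^{1/r}d\tau,\qquad c_m=\frac{2m^2}{(m+1)(2m+1)},\qquad C_m=\frac{c_m^{\,r}\,(I_m/r)^{r^2}}{\{(1-r^2)\pi^{2m}\}^{1-r^2}} .$$

The integral is finite, since its integrand is of order $\tau^{-1+1/(4m^2)}$ near zero. Our asymptotic assumption is

$(\mathbf A)\qquad p\to\infty,\qquad n/p^{1-r}\to\infty,\qquad n/p^{2m+1-r}\to0 .$

**Theorem 3.1** *Under assumption* $\mathbf A$,

$$\Delta^*(\mathcal G)\ \sim\ \Delta^*(\mathcal P)\ \sim\ \sup_{P\in\mathcal P}\Delta(\widehat X^*,P)\ \sim\ C_m\,L^{2(1-r^2)}\Big(\frac{\sigma^2}{p}\Big)^{r^2}n^{-r}.$$

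**Remarks:**

1. The estimate $\widehat X^*$ does not use $L$. In the periodic case it does not use $m$ either, so a single estimate attains the constant for all $m$ and $L$.

2. For i.i.d. curves, the theorem also gives the minimax excess risk for a *new curve*, given its own data and those of $n-1$ earlier curves. Indeed, $\widehat X^*$ treats the curves symmetrically. Conversely, any rule for a new curve can be applied to each curve in turn.

3. An unknown mean is asymptotically free. For i.i.d. curves, multiply the data by an orthogonal matrix whose first row is constant. The last $n-1$ rows are then centered. The first row can be smoothed alone, which adds $O((np)^{-r})$ to the risk. So (1) is also the minimax excess over the best *affine* smoother.

4. The least favourable processes constructed in the proof have of the order of $p^{1/(2m+1)}$ components, with eigenvalues of the order of the noise level $\sigma^2/p$. They cannot be seen in a model with fixed dimension and fixed eigenvalues.

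## 4 The effect of smoothing

### 4.1 With the penalty

**Theorem 4.1** *Let $p\to\infty$ and $1\le n=o(p^{2m+1-r})$. If $\rho\asymp\min(p^{-r},\,n^{-r}p^{-r^2})$, then*

$$\sup_{P\in\mathcal P}\Delta(\widehat X_\rho,P)\ \asymp\ \Delta^*(\mathcal P)\ \asymp\ \Delta^*(\mathcal G)\ \asymp\ \min\big(p^{-r},\,n^{-r}p^{-r^2}\big).$$

The rate $p^{-r}$ is that of smoothing each curve separately. Pooling the curves therefore improves the order of the minimax excess risk exactly when $n\gg p^{1/(2m+1)}$.

### 4.2 Without the penalty

Let $\mathcal S\subset\mathbb R^p$ be a deterministic subspace, which may depend on $n,p,m,L,\sigma$. It may be a space of splines with any degree and knots. Project the rows of $Y$ onto $\mathcal S$, and let $(u_a,v_a)$ be the pairs of singular vectors associated with the nonzero singular values of the result.

An *unpenalized PCA estimate* is an estimate of the form $\sum_a\hat c_au_av_a^\top$, where the $\hat c_a$ are arbitrary functions of the data. This covers every rule for choosing the dimension and every shrinkage of the singular values.

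**Theorem 4.2** *Under assumption* $\mathbf A$ *and for $p$ large, every unpenalized PCA estimate satisfies*

$$\sup_{P\in\mathcal G}\Delta(\widehat X,P)\ \ge\ c\,\Big(\frac n{p^{1-r}}\Big)^{\omega}\Delta^*(\mathcal P),\qquad \omega=\frac{4m^2}{(2m+1)(8m^2+8m+1)},$$

*where $c$ does not depend on $\mathcal S$.*

The following informal picture explains the gap. In the proof of theorem 3.1, a component of weight $w$ must be resolved up to a frequency proportional to $\{w(2-w)\}^{1/(2m)}$. A fixed subspace gives all components the same resolution, so it either biases the strong ones or loses the weak ones in the noise. The penalty filters a component roughly by $w/(w+\rho a_j^2)$. A single value of $\rho$ thus gives each component a resolution of the right order.

We do not determine the constant when $n\asymp p^{1-r}$, and we do not treat $n\gtrsim p^{2m+1-r}$, where the optimal resolution reaches that of the grid. Unknown noise variance and designs that vary between curves are also left aside.

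## 5 Proofs

All risks below are normalized. Define $d$ and $K$ by

$$Q=\frac{1-r^2}{r}\,I_m\,\pi^{2m}d^{2m+1},\qquad c_mK^{2m+1}=n\,d^{2m}. \tag{7}$$

They measure the number of components and the number of frequencies that matter. We have $d\asymp p^{1-r}$. Assumption $\mathbf A$ gives $\ell\ll d\ll K\ll\min(n,p)$. The normalized form of (1) is

$$C_mQ^{1-r^2}n^{-r}=\frac{c_mI_m}{r}\,\frac{Kd}{n}=\frac{m}{m+1}\,I_m\,\frac{Kd}{n}. \tag{8}$$

We write $\epsilon_n$ for any deterministic quantity that is $O(n^{-a})$ for every $a$, uniformly in $Z$.

### 5.1 Technical lemmas

The first lemma collects known facts. See Davidson & Szarek (2001) for (i), Halko *et al.* (2011, section 10) for (ii) and (iii), Koltchinskii & Lounici (2017) for (iv), and Vershynin (2018, sections 4.4 and 5.2) for (v) and (vi).

**Lemma 5.1** *Let $\Xi$ be an $a\times b$ standard Gaussian matrix and $t>0$.*

*(i) With probability at least $1-2e^{-t^2/2}$, we have $\|\Xi\|\le\sqrt a+\sqrt b+t$ and, if $a\ge b$, $s_{\min}(\Xi)\ge\sqrt a-\sqrt b-t$.*

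*(ii) For fixed matrices $B,B'$, with probability at least $1-e^{-t^2/2}$,*
$$\|B\Xi B'\|\le\|B\|_F\|B'\|+\|B\|\|B'\|_F+t\|B\|\|B'\|.$$

*(iii) If $a\ge b+4$ and $t\ge1$, then $\mathbb P\{s_{\min}(\Xi)\le(a-b+1)/(et\sqrt a)\}\le t^{-(a-b+1)}$.*

*(iv) If $0\preceq B\preceq I$, $\operatorname{tr}B\le k$ and $1\le k\le a$, then $\|B^{1/2}(\Xi^\top\Xi/a-I)B^{1/2}\|\le C\sqrt{k/a}$ with probability at least $1-e^{-k}$.*

*(v) An $a\times b$ matrix with independent centered entries bounded by one has norm at most $C\sqrt{a+b}$, with probability at least $1-2e^{-a-b}$.*

*(vi) Under the Haar measure of $SO(k)$, a function that is 1-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $2e^{-ckt^2}$.*

Let $Z$ be deterministic. Project $Y_{[j]}$ onto an $(n-j)$-dimensional space orthogonal to the columns of $Z_{[j]}$, and apply (iii). For large $n$ this gives

$$\mathbb E\|\widehat\Sigma_j^{-1}\|^2\le C,\qquad j\le J . \tag{9}$$

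The next lemma is a version of the oracle inequality for the penalized Stein rule.

**Lemma 5.2** *Let $x\sim N(\zeta,I_N)$ and $T=(1+\eta)N$, with $0<\eta\le1/2$. Put $\lambda=(1-T/|x|^2)_+$, $\lambda^*=|\zeta|^2/(|\zeta|^2+N)$ and $\epsilon=CNe^{-c\eta^2N}$. Then*

$$\mathbb E|s_T(x)-\zeta|^2\le(1+C\eta)N\lambda^*+\epsilon,\qquad \mathbb E\lambda\le\lambda^*+\epsilon,\qquad \mathbb E\operatorname{div}s_T(x)\le3|\zeta|^2+\epsilon .$$

Note that $N\lambda^*=\min_t\{(1-t)^2|\zeta|^2+t^2N\}\le|\zeta|^2$.

**Proof** *of lemma 5.2.* Write $x=\zeta+\xi$. The event

$$\mathcal E=\big\{\,\big||\xi|^2-N\big|\le\eta N/2,\quad |\langle\xi,\zeta\rangle|\le\eta|\zeta|\sqrt N/2\,\big\}$$

has probability at least $1-Ce^{-c\eta^2N}$. On $\mathcal E$, the ratio $|x|^2/(|\zeta|^2+N)$ lies in $[1-\eta,1+\eta]$. Hence $\lambda\le\lambda^*$ and $1-\lambda\le(1+C\eta)(1-\lambda^*)$. It follows that, on $\mathcal E$,

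$$|s_T(x)-\zeta|^2\le(1+\eta)\{(1-\lambda)^2|\zeta|^2+\lambda^2N\}\le(1+C\eta)N\lambda^* .$$

Outside $\mathcal E$, use $|s_T(x)-\zeta|\le\sqrt T+|\xi|$ and the Cauchy–Schwarz inequality. This proves the first two bounds.

For the third, the identity of Stein (1981) gives $\mathbb E\operatorname{div}s_T(x)=\mathbb E\langle s_T(x)-\zeta,\xi\rangle$. By symmetry, $\mathbb E\,1_{\mathcal E}\langle\zeta,\xi\rangle=0$. On $\mathcal E$ we have $\langle s_T(x),\xi\rangle\le\lambda^*(2N+|\zeta|\sqrt N)\le3|\zeta|^2$. □

**Lemma 5.3** *Let $\psi(y)=\sup_{\tau\ge0}\{f(\tau)-y\tau\}$. Then $\psi(y)\le C\min(1,y^{-1/(2m-1)})$. For $y=x^{2m}$ the supremum is attained at a point $\tau(x)\in(0,1/m]$, continuous and decreasing in $x$, and*

$$\int_0^\infty f(\tau(x))\,dx=I_m,\qquad\int_0^\infty x^{2m}\tau(x)\,dx=\frac{I_m}{2m+1},\qquad\int_0^\infty\psi(x^{2m})\,dx=rI_m .$$

**Proof** *of lemma 5.3.* The bound follows from $f(\tau)\le C\min(1,\tau^{1/(2m)})$. Next,

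$$f'(\tau)=m^{-1}(1-w)^2(2-w)^{1/(2m)}w^{1/(2m)-1}\{1-(m+1)w\}.$$

This decreases from $+\infty$ to $0$ on $(0,1/m]$, and is negative afterwards. So $\tau(x)>\tau$ exactly when $\tau<1/m$ and $x<f'(\tau)^{1/(2m)}$. Fubini's theorem gives the first two integrals. The third is their difference. □

### 5.2 The upper bound of theorem 3.1

Put $\rho=(\pi K)^{-2m}$, so that $n\rho=c_mK(\pi d)^{-2m}$. We shall prove that, uniformly over all deterministic $Z$, with $\Gamma=Z^\top Z/n$,

$$\mathbb E\|\widehat Z^*-Z\|_F^2-nR_0(\Gamma)\le(1+o(1))\big\{n\rho\operatorname{tr}(A\Gamma)+rc_mI_mKd\big\}. \tag{10}$$

This suffices. For random $Z$, condition on $Z$ and use the concavity of $R_0$. By (7), $n\rho Q=c_mI_mKd(1-r^2)/r$. The right side of (10) is then at most $(1+o(1))c_mI_mKd/r$, in agreement with (8).

Set $b_j=\rho a_j^2$ and $\delta_j=\sqrt{j/n}$. Fix $\gamma$ with $(2m-1)/(4m-1)<\gamma<1/2$, and let $k=\lceil d(K/d)^\gamma\rceil$. Since $n\asymp d(K/d)^{2m+1}$, we have $\delta_k^2/b_k^2\asymp(K/d)^{2m-1-(4m-1)\gamma}$. Thus

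$$k\ge\ell,\qquad k^2=o(Kd),\qquad\sup_{j\ge k}\delta_j/b_j\to0 . \tag{11}$$

**Step 1: the risk added by one column.** Fix $j\le J$. Let $z$ be column $j$ of $Z$, and put

$$\zeta_i=u_i^\top z,\quad z^\perp=z-\sum_i\zeta_iu_i,\quad \kappa=|z^\perp|^2,\quad N=n-j+1,\quad \nu=N-2 .$$

Given $Y_{[j-1]}$, the vectors $x$ and $y^\perp$ are independent Gaussian vectors. They have means $\zeta$ and $z^\perp$, and identity covariance in dimensions $j-1$ and $N$.

Regard $g$ as a function of $\chi$, and let $\tilde g=Ng+2\chi g'$. We shall use the following elementary bounds, where $\partial_i=\partial/\partial x_i$:

$$\tilde g\ge\nu g,\qquad g\chi\le n',\qquad x_i\hat x_i\ge0,\qquad0\le\partial_i\hat x_i\le2,\qquad|\hat x-x|^2\le2j . \tag{12}$$

Let $D_j=\mathbb E\|\widehat Z^{(j)}-Z_{[j]}\|_F^2-\mathbb E\|\widehat Z^{(j-1)}-Z_{[j-1]}\|_F^2$. We claim that

$$D_j=\mathbb E\Big\{|\hat x-\zeta|^2+|(1-g)y^\perp-z^\perp|^2+\sum_i\frac{g^2\chi\,\hat x_i^2-2\tilde g\,x_i\hat x_i+2g\chi\,\partial_i\hat x_i}{n\mu_i}\Big\}. \tag{13}$$

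The first two terms are the loss on the new column. By induction, the columns of $\widehat Z^{(j-1)}$ lie in the span of the $u_i$, so they are orthogonal to $y^\perp$. The correction of the old columns therefore changes the loss by

$$\sum_i\frac{g^2\chi\,\hat x_i^2}{n\mu_i}-2\sum_i\frac{g\hat x_i}{\sqrt{n\mu_i}}\,\langle y^\perp,Z_{[j-1]}v_i\rangle .$$

Choose the $v_i$ as measurable functions of $\widehat\Sigma_{j-1}$. Condition on $\widehat\Sigma_{j-1}$, on $y$ and on all $u_l$ with $l\ne i$. Then $u_i$ ranges over a sphere of dimension $N$, with density proportional to $\exp\{\sqrt{n\mu_i}\,\langle u_i,Z_{[j-1]}v_i\rangle\}$.

On this sphere, $y^\perp$ is the gradient of $x_i$, and $\chi+x_i^2$ is constant. Hence

$$\operatorname{div}y^\perp=-Nx_i,\qquad\langle y^\perp,\nabla x_i\rangle=\chi,\qquad\langle y^\perp,\nabla\chi\rangle=-2x_i\chi .$$

Integration by parts on the sphere gives, for the conditional expectations,

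$$-\sqrt{n\mu_i}\;\mathbb E\,g\hat x_i\langle y^\perp,Z_{[j-1]}v_i\rangle=\mathbb E\operatorname{div}(g\hat x_iy^\perp)=\mathbb E\{-\tilde g\,x_i\hat x_i+g\chi\,\partial_i\hat x_i\}.$$

The vector field is Lipschitz, and all terms are integrable by (9). This proves (13).

**Step 2: the first $k$ columns.** Define the vectors $h=(1,(x_i/\sqrt{n\mu_i})_i)$ and $\hat h=(1,(\hat x_i/\sqrt{n\mu_i})_i)$. Block inversion gives

$$t_j:=|h|^2/\chi=(\operatorname{tr}\widehat\Sigma_j^{-1}-\operatorname{tr}\widehat\Sigma_{j-1}^{-1})/n .$$

By Stein's identity, the second term of (13) has expectation $\mathbb E(N+g^2\chi-2\tilde g)$. Using (9) and (12), we obtain

$$\begin{aligned}D_j&\le n+Cj+\mathbb E\{g^2\chi|\hat h|^2-2\nu g\langle h,\hat h\rangle\}\\&=n+Cj+\mathbb E\{|g\chi\hat h-\nu h|^2/\chi-\nu^2t_j\}\\&\le n+Cj+\mathbb E\{2(g\chi-\nu)^2t_j-\nu^2t_j\}.\end{aligned}$$

The last line uses $\mathbb E\,g^2\chi|\hat h-h|^2\le Cj$.

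Now $g\chi=\min(\chi,n')$, and $\chi$ is stochastically larger than a $\chi^2_N$ variable. So $\max_{j\le k}|g\chi-\nu|\le C\sqrt{nk}$ outside an event of probability $\epsilon_n$, and this maximum is always at most $Cn$. The sum $\sum_{j\le k}t_j=\operatorname{tr}\widehat\Sigma_k^{-1}/n$ has $L^2$ norm at most $Ck/n$. By Jensen's inequality, its mean is at least $\operatorname{tr}\Sigma_k^{-1}/n$. Therefore

$$\sum_{j\le k}D_j\le nk+Ck^2-\frac{(n-k-1)^2}{n}\operatorname{tr}\Sigma_k^{-1}\le nR_0(\Gamma_k)+Ck^2 . \tag{14}$$

**Step 3: a bound for $j>k$.** Let $\mathbb E_j$ denote expectation given $Y_{[j-1]}$. Put

$$\alpha_i=\mathbb E_j(\hat x_i-\zeta_i)^2,\qquad\beta_i=\mathbb E_j\partial_i\hat x_i,\qquad\bar g=\mathbb E_jg .$$

By lemma 5.2, each of $\sum\alpha_i$, $\sum\beta_i$ and $\mathbb E_j|\hat x|^2$ is at most $C|\zeta|^2+\epsilon_n$. Also $\sum\beta_i\le2j$.

The same lemma applies to $(1-g)y^\perp=s_{n'}(y^\perp)$, with $\eta=(n'-N)/N\le C\delta_j$ and $\eta^2N\ge\ell$. It gives

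$$\mathbb E_j|(1-g)y^\perp-z^\perp|^2\le\frac{n\kappa}{n+\kappa}+C\delta_j\kappa+\epsilon_n,\qquad\bar g\ge\frac N{N+\kappa}-\epsilon_n .$$

We have $\mathbb E_jx_i\hat x_i=\zeta_i\mathbb E_j\hat x_i+\beta_i$. By (12) and independence, the $i$th numerator in (13) therefore has conditional mean at most

$$\nu\bar g(\alpha_i-\zeta_i^2)+(n'-\nu)\mathbb E_j\hat x_i^2+2(n'-\nu\bar g)\beta_i .$$

Here $n'-\nu\le Cn\delta_j$ and $n'-\nu\bar g\le Cn\delta_j+C\kappa+\epsilon_n$. The term containing $\kappa$ is handled by $\kappa\sum\beta_i/n\le2\delta_j^2|z|^2$. With (9), this yields

$$D_j\le\mathbb E\Big\{\sum_i(1+\mu_i^{-1})\alpha_i+\frac n{n+\kappa}\Big(\kappa-\sum_i\frac{\zeta_i^2}{\mu_i}\Big)\Big\}+C\delta_j|z|^2+\epsilon_n . \tag{15}$$

In particular $D_j\le C|z|^2+\epsilon_n$. By (2), there is a constant $C_0$ such that

$$D_j\le b_j|z|^2+\epsilon_n\qquad\text{for }j>C_0K . \tag{16}$$

This also holds for $j>J$ if we set $D_j=|z|^2$, the cost of estimating the column by zero.

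**Step 4: comparison with the best linear smoother.** Let $k<j\le C_0K$, so that $\delta_j\to0$ uniformly. Let $\Pi$ be the projection onto the column space of $Z_{[j]}$. By lemma 5.1(i), outside an event of probability $\epsilon_n$,

$$\|\Pi\,\Xi_{[j-1]}\|\le3\sqrt j,\qquad\|\Xi_{[j-1]}^\top\Xi_{[j-1]}/n-I\|\le C\delta_j .$$

By (9), the exceptional event contributes at most $\epsilon_n(|z|^2+1)$ to (15). We work on its complement.

Put $s=Z_{[j-1]}^\top z/\sqrt n$ and $\hat s=Y_{[j-1]}^\top z/\sqrt n$. Then $|\hat s-s|\le3\delta_j|z|$ and $|\Sigma_{j-1}^{-1/2}s|\le|z|$. Since $\|Z_{[j]}\Sigma_j^{-1/2}\|\le\sqrt n$ and $\Sigma_j\succeq I$, we also have

$$(1-C\delta_j)\Sigma_j\preceq\begin{pmatrix}\widehat\Sigma_{j-1}&\hat s/\sqrt n\\ \hat s^\top/\sqrt n&1+|z|^2/n\end{pmatrix}\preceq(1+C\delta_j)\Sigma_j . \tag{17}$$

*The second term of (15).* Let $\kappa_0=|z|^2-s^\top\Sigma_{j-1}^{-1}s$. Block inversion gives

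$$n\{R_0(\Gamma_j)-R_0(\Gamma_{j-1})\}=\frac n{n+\kappa_0}\big(\kappa_0-|\Sigma_{j-1}^{-1}s|^2\big). \tag{18}$$

On the other hand, $\kappa=|z|^2-\hat s^\top\widehat\Sigma_{j-1}^{-1}\hat s$ and $\sum_i\zeta_i^2/\mu_i=|\widehat\Sigma_{j-1}^{-1}\hat s|^2$. By the bounds above, these differ from $\kappa_0$ and $|\Sigma_{j-1}^{-1}s|^2$ by $O(\delta_j|z|^2)$. Taking Schur complements in (17) gives $n+\kappa=(1+O(\delta_j))(n+\kappa_0)$. Finally, $\kappa\mapsto n\kappa/(n+\kappa)$ is 1-Lipschitz. So the second term of (15) equals (18) up to $O(\delta_j|z|^2)$.

*The first term of (15).* Let $w_i^{(j)}$ be the eigenvalues of $\Gamma_j\Sigma_j^{-1}$, completed by zeros, and write $w_i=w_i^{(j-1)}$. By (17), $\mu_i^{-1}=1-w_i+O(\delta_j)$.

For $t\in\mathbb R^{j-1}$, put $v=\sum_it_iv_i/\sqrt{\mu_i}$. Then

$$v^\top\Gamma_{j-1}v=v^\top\Sigma_{j-1}v-|v|^2\le\sum_i(w_i+C\delta_j)t_i^2,$$

$$|\langle\zeta,t\rangle|=|\langle\hat s,v\rangle|\le|z|\big\{(v^\top\Gamma_{j-1}v)^{1/2}+C\delta_j|t|\big\}.$$

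Thus $\langle\zeta,t\rangle^2\le|z|^2\sum_i(w_i+C\delta_j)t_i^2$ for every $t$, with a larger $C$. Equivalently,

$$\sum_i\frac{\zeta_i^2}{w_i+C\delta_j}\le|z|^2 . \tag{19}$$

Let $w_B^+$ and $w_B^-$ be the largest and smallest $w_i$ in a block $B$. Define $\lambda_B\in[0,1]$ by

$$(1-\lambda_B)^2=\min\Big\{1,\frac{b_j}{(2-w_B^-)w_B^+}\Big\}.$$

By lemma 5.2, the first term of (15) is at most

$$(1+o(1))\sum_B(2-w_B^-)\big\{(1-\lambda_B)^2|\zeta_B|^2+\lambda_B^2|B|\big\}+\epsilon_n .$$

By (19), the terms containing $\zeta$ sum to at most $(b_j+C\delta_j)|z|^2$. For the other terms, put

$$G(b,w)=\big(\sqrt{2-w}-\sqrt{b/w}\big)_+^2,\qquad G(b,0)=0 .$$

For $i\in B$, the quantity $(2-w_B^-)\lambda_B^2$ exceeds $G(b_j,w_i)$ by at most $C$ times the sum of the oscillations over $B$ of $\sqrt{2-w}$ and $\min(2,\sqrt{b_j/w})$. Both functions are bounded and monotone, so their oscillations sum to $O(1)$ over the blocks. Using (11), we conclude that

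$$D_j-n\{R_0(\Gamma_j)-R_0(\Gamma_{j-1})\}\le(1+o(1))\Big\{b_j|z|^2+\sum_iG(b_j,w_i^{(j-1)})\Big\}+C\ell . \tag{20}$$

**Step 5: summation.** The function $G(b,\cdot)$ vanishes on $[0,b/2]$, vanishes identically if $b\ge1$, and is $C/b$-Lipschitz. By interlacing and (4),

$$\sum_i|w_i^{(j-1)}-w_i^{(k)}|=R_0(\Gamma_{j-1})-R_0(\Gamma_k)\le\rho\operatorname{tr}(A\Gamma)/b_k .$$

Also $\sum_{j>k}b_j^{-1}\le Ck/b_k$. Replacing $w_i^{(j-1)}$ by $w_i^{(k)}$ in all the inequalities (20) therefore costs at most $C(\delta_k/b_k)^2n\rho\operatorname{tr}(A\Gamma)$. By (11), this is $o(1)\,n\rho\operatorname{tr}(A\Gamma)$.

Let $\tau_i$ be the eigenvalues of $\Gamma_k$. The function $G$ decreases in $b$, and $\int_0^1(1-x^m)^2dx=c_m$. So (2) gives

$$\sum_{k<j\le C_0K}G(b_j,w_i^{(k)})\le(1+o(1))K\int_0^\infty G(x^{2m},w_i^{(k)})\,dx=(1+o(1))\,c_mKf(\tau_i).$$

By the definition of $\psi$,

$$c_mK\sum_{i\le k}f(\tau_i)\le n\rho\sum_{i\le k}a_i^2\tau_i+c_mK\sum_{i\le k}\psi\big(a_i^2(\pi d)^{-2m}\big).$$

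The trace rearrangement inequality gives $\sum_{i\le k}a_i^2\tau_i\le\sum_{j\le k}a_j^2\Gamma_{jj}$. By (2), lemma 5.3 and dominated convergence, the last sum is $(1+o(1))rI_md$.

Now add (14), (16) and (20), noting that $|z|^2=n\Gamma_{jj}$ and that the increments of $R_0$ are nonnegative. The remainder is $O(k^2+K\ell)=o(Kd)$. This proves (10). □

### 5.3 The lower bound of theorem 3.1

We construct a prior on $\mathcal G$ and use the van Trees inequality (Gill & Levit 1995), as Belitser & Levit (1995) did for Pinsker's bound. It states that the Bayes quadratic risk for a real parameter is at least the inverse of the sum of two terms: the mean Fisher information of the data and the Fisher information of the prior.

**The prior.** Fix $b>1$; constants may now depend on $b$. For $i\le bd$ and $K/b<j\le K$, put

$$\tau_i=\tau(i/d),\quad w_i=\frac{\tau_i}{1+\tau_i},\quad\lambda_{ij}=\Big(1-\frac{(j/K)^m}{\sqrt{w_i(2-w_i)}}\Big)_+,\quad s_{ij}^2=\frac{\lambda_{ij}}{nw_i(1-\lambda_{ij})}.$$

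The $w_i$ are bounded away from zero, and $s_{ij}^2\le C/n$.

Choose a smooth, symmetric, compactly supported density with variance one and Fisher information at most $1+1/b$. A smoothly truncated and rescaled Gaussian density will do. Let $\theta_{ij}$ be $s_{ij}$ times independent variables with this density, and set $\theta_{ij}=0$ for the other $j$. Let the rows of $Z$ be i.i.d. $N(0,\Gamma)$, where

$$\Gamma=\sum_{i\le bd}F_iF_i^\top,\qquad F_i=\sqrt{\tau_i}\,e_i+\sum_j\theta_{ij}e_j .$$

We have $\operatorname{tr}(A\Gamma)=\sum a_i^2\tau_i+\sum a_j^2\theta_{ij}^2$. To compute its mean, note that

$$n(j/K)^{2m}s_{ij}^2=(2-w_i)\lambda_{ij}(1-\lambda_{ij}),\qquad\int_0^1x^m(1-x^m)\,dx=\frac{c_m}{2m}.$$

By (2), (7) and lemma 5.3, the prior mean of $\operatorname{tr}(A\Gamma)/(\pi^{2m}d^{2m+1})$ converges. Because of the truncations by $b$, its limit is strictly smaller than

$$\frac{I_m}{2m+1}+\frac{I_m}{2m}=\frac{1-r^2}{r}\,I_m .$$

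The random part of $\operatorname{tr}(A\Gamma)$ is a sum of $O(Kd)$ independent terms, each $O(Q/(Kd))$. Let $\Theta=(\theta_{ij})$. By Chebyshev's inequality and lemma 5.1(v), the event

$$\mathcal E=\big\{\operatorname{tr}(A\Gamma)\le Q,\ \ \|\Theta\|^2\le CK/n\big\}$$

has prior probability tending to one. Let $\mathbb E'$ denote expectation when the prior is conditioned on $\mathcal E$.

**Reduction to the estimation of $\Theta$.** Let $\overline W=\mathbb E'(W\mid Y)$. By (5), the normalized minimax excess risk over $\mathcal G$ is at least

$$\mathcal B=\mathbb E'\operatorname{tr}\{(\overline W-W)\widehat\Sigma(\overline W-W)\}.$$

Both $W$ and $\overline W$ lie between $0$ and $I$, and are supported on the first $\lfloor K\rfloor$ coordinates. On these coordinates, $\widehat\Sigma\succeq(1-o(1))\Sigma$ outside an event of probability $\epsilon_n$. On $\mathcal E$, the matrix $\Sigma$ is within $o(1)$ in norm of $I+\sum\tau_ie_ie_i^\top$. Keeping the entries $(i,j)$ and $(j,i)$ with $i\le bd<j\le K$, we get

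$$\mathcal B\ge(1-o(1))\sum_{i,j}(2+\tau_i)\,\mathbb E'(\overline W_{ij}-W_{ij})^2-\epsilon_n .$$

The first $\lfloor bd\rfloor$ coordinates of a row of $Y$ form a vector $y_0$ whose law does not depend on $\Theta$. Given $y_0$, the other coordinates are $N(B^\top y_0,V)$, where

$$B=\operatorname{diag}\Big(\frac{\sqrt{\tau_i}}{1+\tau_i}\Big)\Theta,\qquad V=I+\Theta^\top\operatorname{diag}(1-w_i)\,\Theta .$$

The off-diagonal block of $W$ is $BV^{-1}$. On $\mathcal E$,

$$\|BV^{-1}-B\|_F\le\|\Theta\|^2\|\Theta\|_F=o\big(\sqrt{Kd/n}\big).$$

Let $\hat\theta_{ij}$ be the projection of $(1+\tau_i)\overline W_{ij}/\sqrt{\tau_i}$ onto the interval supporting $\theta_{ij}$. Since $(2+\tau_i)\tau_i/(1+\tau_i)^2=w_i(2-w_i)$, the triangle inequality gives

$$\mathcal B\ge\sum_{i,j}w_i(2-w_i)\,\mathbb E'(\hat\theta_{ij}-\theta_{ij})^2-o(Kd/n).$$

The loss inside the expectation is bounded by $CKd/n$. We may therefore return to the unconditioned prior, at a further cost $o(Kd/n)$.

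**The information bound.** The Fisher information of one row about $\theta_{ij}$ is

$$w_i(V^{-1})_{jj}+\tfrac12\operatorname{tr}\{(V^{-1}\partial V/\partial\theta_{ij})^2\}\le w_i+2\sum_l\theta_{il}^2=w_i+O(K/n).$$

Apply the van Trees inequality given the other entries of $\Theta$. When $s_{ij}>0$, it yields

$$\mathbb E(\hat\theta_{ij}-\theta_{ij})^2\ge\frac{1-o(1)}{(1+1/b)(nw_i+s_{ij}^{-2})}=\frac{1-o(1)}{1+1/b}\,\frac{\lambda_{ij}}{nw_i}.$$

Hence $n\mathcal B\ge(1+1/b)^{-1}\sum_{i,j}(2-w_i)\lambda_{ij}-o(Kd)$. Divided by $Kd$, this sum is a Riemann sum. As $b\to\infty$, its limit tends to

$$\frac m{m+1}\int_0^\infty f(\tau(x))\,dx=\frac m{m+1}\,I_m .$$

This matches (8) and completes the proof of theorem 3.1. □

### 5.4 Results on the effect of smoothing

**Proof** *of theorem 4.1.*

**The lower bound.** By passing to subsequences, we may assume that $n/d$ tends to infinity or is bounded. The first case is theorem 3.1.

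For the second, note that $\Delta^*(\mathcal G)$ is nonincreasing in $n$. Indeed, an estimate for $n$ curves can be applied to every cyclic window of $n$ curves in a larger sample, and the results averaged. Theorem 3.1 and a diagonal argument provide arbitrarily large constants $t$ such that, for $n=\lceil td\rceil$ and large $p$, $\Delta^*(\mathcal G)$ is at least half of (1). That value is of order $p^{-r}$.

**The upper bound.** Here we define $K$ by $\rho=(\pi K)^{-2m}$, so that $K\asymp\max(d,\,d^rn^{1-r})$. Let $Z$ be deterministic, and define $D\ge d$ by

$$D^{2m+1}=\max\{d^{2m+1},\operatorname{tr}(A\Gamma)\}.$$

We show that the normalized excess risk is at most $C\rho D^{2m+1}$. Conditioning on $Z$ then gives the bound $C\rho Q$ over $\mathcal P$, which is the claim.

*A basic inequality.* Let $(\mu_a,v_a)$ be the eigenelements of $M$, and put $h_a=v_a^\top Hv_a\le1$ and $\widehat W=H^{1/2}\varphi(M)H^{1/2}$. Let $\varphi_{ab}$ be the divided difference of $\varphi$ at $(\mu_a,\mu_b)$. In the basis $(v_a)$, the differential of $\varphi(M)$ multiplies the entry $(a,b)$ by $\varphi_{ab}$. So the locally Lipschitz map $Y\mapsto Y\widehat W$ has, almost everywhere, divergence $n\operatorname{tr}\widehat W+U$, where

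$$U=\sum_{a,b}\varphi_{ab}\,\mu_ah_b+\sum_a\varphi'(\mu_a)\mu_ah_a .$$

For symmetric $B$, let $\mathcal C(B)=\operatorname{tr}(B\widehat\Sigma B-2B\widehat\Sigma+2B)$. By Stein's identity, the normalized excess risk is

$$\mathbb E\{\mathcal C(\widehat W)-\mathcal C(W)\}+2\,\mathbb EU/n .$$

If $B=H^{1/2}FH^{1/2}$, then

$$\mathcal C(B)+\rho\operatorname{tr}\{A(B\widehat\Sigma B+2B)\}=\operatorname{tr}(FMF-2FM+2F).$$

The right side is convex in $F$. At $F=\varphi(M)$ its gradient is $2(I-M)_+$, which is nonnegative and orthogonal to $F$. So $\widehat W$ minimizes the left side over $B\succeq0$. Since $W\Sigma W+2W\preceq2\Gamma$, the normalized excess risk is at most

$$2\rho\operatorname{tr}(A\Gamma)+2\,\mathbb EU/n . \tag{21}$$

*A first bound on $U$.* Call an index $a$ active if $\mu_a>1$. There are at most $n$ active indices. From the form of $\varphi$,

$$U\le\sum_{a\text{ active}}\Big\{1+\sum_{b\text{ active}}h_b+\sum_{b\text{ inactive}}\frac{\mu_a-1}{\mu_a-\mu_b}\,(h_b+\mu_b)\Big\}. \tag{22}$$

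We have $\sum_bh_b=\operatorname{tr}H\le CK$. Also $\sum_{b>K}\mu_b\le T:=\sum_{j>K}M_{jj}$, and Minkowski's inequality gives $(\mathbb ET^2)^{1/2}\le C\{K+\rho\operatorname{tr}(A\Gamma)\}$. Hence

$$U\le Cn(K+T). \tag{23}$$

Let $c_1$ be a small constant. If $D\ge c_1K$, then $K\le C\rho D^{2m+1}$, and (21) and (23) finish the proof.

*The case $D<c_1K$.* Now $n\asymp K^{2m+1}/d^{2m}$, so $DK\le Cn\rho D^{2m+1}$. It remains to prove that $\mathbb EU\le CDK$. Put

$$k=\lceil\sqrt{DK}\,\rceil,\qquad\delta=(D/K)^m,\qquad\Omega=\delta I+\rho A/2 .$$

By (2), and by (4) applied to $\Gamma/\delta$,

$$\operatorname{tr}\Omega^{-1}\le Ck/\delta,\qquad\operatorname{tr}\{\Gamma(\Gamma+\delta I)^{-1}\}\le Ck,\qquad k/n\le C\delta^2\sqrt{c_1}.$$

If $c_1$ is small enough, lemma 5.1(ii) and (iv) show that, with probability at least $1-2e^{-k}$,

$$\|(\Gamma+\delta I)^{-1/2}Z^\top\Xi\,\Omega^{-1/2}\|\le n/2,\qquad\|\Omega^{-1/2}(\Xi^\top\Xi/n-I)\Omega^{-1/2}\|\le1/2 .$$

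By (23), the exceptional event contributes $O(K)$ to $\mathbb EU$, because $k\ge d\gg\log n$. On its complement, $\widehat\Sigma-I\preceq2\Gamma+2\delta I+\rho A/2$, and so

$$M-I\preceq2H^{1/2}\Gamma H^{1/2}+2\delta I-(I-H)/2 .$$

The $j$th eigenvalue of $\Gamma$ is at most $\operatorname{tr}(A\Gamma)/\sum_{i\le j}a_i^2$. Weyl's inequality therefore gives, for $a\ge D$,

$$\mu_a-1\le C(D/a)^{2m+1}+2\delta-c\min\{1,(a/K)^{2m}\}. \tag{24}$$

For $a\ge k$ we have $(D/a)^{2m+1}\le\delta$. So, with $c_1$ small, there is a constant $C_1$ such that $1-\mu_b\ge c\min\{1,(b/K)^{2m}\}$ for all $b\ge C_1k$. In particular there are at most $C_1k$ active indices.

For an active $a$, put $s_a=\min(1,\mu_a-1)$. The expression in braces in (22) is at most

$$Ck+C\sum_{b\le K}\min\{1,s_a(K/b)^{2m}\}+Cs_a(K+T)\le Ck+C(K+T)s_a^{1/(2m)} .$$

By (24),

$$\sum_{a\text{ active}}s_a^{1/(2m)}\le CD+Ck\delta^{1/(2m)}\le CD .$$

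Thus $U\le Ck^2+CD(K+T)$ on this event. Since $\mathbb ET\le CK$ here, $\mathbb EU\le CDK$. □

**Proof** *of theorem 4.2.* Let $k=\dim\mathcal S$, and put

$$t=n/d,\qquad\gamma=\frac{4m+1}{4m+2},\qquad y=t^{\gamma/(2m+\gamma)} .$$

Then $y\to\infty$ and $yd=o(K)$, with $K$ as in (7). The quantity (8) is of order $dt^{-r}$, and $y^{-2m}=t^{\omega-r}$. It is therefore enough to find a law in $\mathcal G$ with normalized excess risk at least $cdy^{-2m}$.

**Case $k\le yd$.** There is a unit vector $v\perp\mathcal S$ in the span of $e_1,\dots,e_{k+1}$. Choose its sign so that $\langle v,e_1\rangle\ge0$. Take $\Gamma=\theta\theta^\top$, where $\theta=e_1+sv$ and $s^2=cQ(k+1)^{-2m}$. For small $c$ the constraint in (3) holds.

Since $\widehat Zv=0$, the quantity (5) is at least

$$v^\top W\Sigma Wv=\frac{\langle\theta,v\rangle^2|\theta|^2}{1+|\theta|^2}\ge\frac{s^2}2\ge cdy^{-2m}.$$

**Case $k>yd$.** We place many smooth components below the level at which sample eigenvectors can detect them. For finite rank, this threshold is described by Paul (2007). Take $\Gamma=\tau\Pi$, where $\Pi$ is the projection onto $e_1,\dots,e_q$ and

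$$\tau=c_2\sqrt{y/t},\qquad q=\lfloor c_3\,d\,\tau^{-1/(2m+1)}\rfloor .$$

For small $c_3$ the constraint in (3) holds. We have $\tau\to0$, $q=o(yd)$ and $q\tau^2\asymp dy^{-2m}$.

Let $q'=\lceil q/8\rceil$. Let $\mathcal E$ be the event that $|\Pi v_a|>1/2$ for at least $q'$ indices $a$.

Under the law $P_0$ with $\Gamma=0$, the $v_a$ form, up to signs, a uniformly distributed orthonormal frame of $\mathcal S$. For a fixed set of $q'$ indices, $(\sum|\Pi v_a|^2)^{1/2}$ is a 1-Lipschitz function of the frame. Its mean is at most $\sqrt{qq'/k}=o(\sqrt{q'})$. By lemma 5.1(vi) and a union bound, for large $p$,

$$P_0(\mathcal E)\le2k^{q'}e^{-ckq}\le e^{-c'kq},$$

where $c'$ is an absolute constant.

The Kullback–Leibler divergence of the law of the data from $P_0$ is at most $nq\tau^2/4\le c_2^2kq/4$. The data processing inequality then gives, for small $c_2$,

$$\mathbb P(\mathcal E)\le\frac{c_2^2kq/4+\log2}{c'kq}\le\frac14 .$$

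By lemma 5.1(i), with probability tending to one, the $q$ nonzero singular values of $Y\Pi$ are all $(1+o(1))\sqrt n$. On that event and outside $\mathcal E$,

$$\sum_a(u_a^\top Y\Pi v_a)^2\le\sum_a|\Pi Y^\top u_a|^2\,|\Pi v_a|^2\le\tfrac14\|Y\Pi\|_F^2+q'\|Y\Pi\|^2\le\tfrac12\|Y\Pi\|_F^2 .$$

The matrices $u_av_a^\top$ are orthonormal, and $YW=\tau(1+\tau)^{-1}Y\Pi$. So, with probability at least $1/2$, the squared distance from $YW$ to their span is at least $cnq\tau^2$. By (5), the normalized excess risk is at least $cq\tau^2\ge cdy^{-2m}$. □

## References

Amini, A. and Wainwright, M. (2012). Sampled forms of functional PCA in reproducing kernel Hilbert spaces. *The Annals of Statistics*, 40:2483–2513.

Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. *Mathematical Methods of Statistics*, 4:259–273.

Besse, P., Cardot, H. and Ferraty, F. (1997). Simultaneous nonparametric regressions of unbalanced longitudinal data. *Computational Statistics and Data Analysis*, 24:255–270.

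Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *The Annals of Statistics*, 27:898–924.

Cardot, H. (2000). Nonparametric estimation of smoothed principal components analysis of sampled noisy functions. *Journal of Nonparametric Statistics*, 12:503–538.

Cavalier, L. and Tsybakov, A. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics*, 10:247–282.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, 59:335–347.

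Gavish, M. and Donoho, D. (2017). Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, 63:2137–2152.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics*, 34:1493–1517.

Hörmann, S. and Jammoul, F. (2020). Preprocessing noisy functional data: a multivariate perspective. arXiv:2012.05824.

Kneip, A. (1994). Nonparametric estimation of common regressors for similar curve data. *The Annals of Statistics*, 22:1386–1427.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23:110–133.

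Koltchinskii, V., Lounici, K. and Tsybakov, A. (2015). Estimation of low-rank covariance function. arXiv:1504.03009.

Matsuda, T. (2024). Adapting to general quadratic loss via singular value shrinkage. *IEEE Transactions on Information Theory*, 70.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17:1617–1642.

Pezzulli, S. and Silverman, B. (1993). Some properties of smoothed principal components analysis for functional data. *Computational Statistics*, 8:1–16.

Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133.

Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. *Biometrika*, 86:677–690.

Silverman, B. (1996). Smoothed functional principal components analysis by choice of norm. *The Annals of Statistics*, 24:1–24.

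Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9:1135–1151.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100:577–590.
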